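\documentclass[12pt]{article}

\usepackage[text={16cm,23cm},centering]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\conn}{\leftrightarrow}
\newcommand{\nconn}{\nleftrightarrow}
\newcommand{\BB}{\mathcal{B}}

\begin{document}

\title{Learning Networks from Contagion\\ at the Critical Path Growth Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2017, Supeesun and Fakcharoenphol showed that a network of large
girth can be learned from the final infected sets of polynomially many
independent cascades, provided that its path growth rate $\rho$ and the
contagion parameter $\Delta$ satisfy $\rho(1-\Delta)<1$.  We ask what
happens when equality holds.  We prove that the worst-case number of
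queries for networks on $n$ vertices is then $\exp(\Theta(n^{1/4}))$.
For every smaller $\rho$ it is at most polynomial, whatever the girth,
and for every larger $\rho$ it is $\exp(\Theta(n/\log n))$.  The
exponent $1/4$ comes from an inequality for percolation on arbitrary
graphs: if a graph has $m$ edges and two vertices are joined by $Z$ open
paths on average, then the union of these paths has
$O(m^{1/3}Z^{2/3})$ edges on average.
\end{abstract}

\section{Introduction}

A contagion reveals something about the network on which it spreads.
Most algorithms that recover a network from contagions use the times of
infection (e.g.,~\cite{GLK,NS,ACKP}).  Amin, Heidari, and
Kearns~\cite{AHK} introduced a model in which the learner chooses the
initially infected vertices and sees only the set of vertices infected
at the end.  They showed how to learn trees in this model.

To go beyond trees, Supeesun and Fakcharoenphol~\cite{SF} defined the
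{\em path growth rate} of a network.  It is at most $\rho$ if any two
vertices are joined by at most $\rho^d$ simple paths of length $d$, for
every $d$.  Trees have rate $1$, and the rate places no limit on the
degrees.  For infectious probabilities in $[\Delta,1-\Delta]$, their
algorithm learns networks of large girth when $\rho(1-\Delta)<1$.  They
trace this condition to a union bound in their analysis, and the girth
they require tends to infinity as $\rho(1-\Delta)$ approaches $1$.

This paper asks whether the condition belongs to the problem itself, and
how hard learning is when $\rho(1-\Delta)$ equals $1$.  We determine the
order of the logarithm of the query complexity for the two classes that
the condition leaves out.

{\bf Critical networks.}  When $\rho(1-\Delta)=1$, every path length may
contribute one expected route of infection between two given vertices.
Counting paths thus allows about $n$ routes, which suggests that an edge
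could stay hidden for $e^{\Omega(n)}$ queries.  We show that the true
answer is $\exp(\Theta(n^{1/4}))$.  Many long routes cannot fit into a
network without meeting, and their meetings create more paths than the
growth rate permits.

{\bf Supercritical networks.}  When $\rho(1-\Delta)>1$, the answer is
$\exp(\Theta(n/\log n))$.  Here, as in the critical case, the lower
bound holds under any fixed lower bound on the girth.  So the condition
of~\cite{SF} cannot even be relaxed to a weak inequality.

The next section gives the definitions, earlier results and our main
theorem.  Section~\ref{sec:separate} bounds the probability that one
vertex fails to infect another, and Section~\ref{sec:learn} turns this
bound into an algorithm.  Section~\ref{sec:hard} constructs networks
that give matching lower bounds.

\section{Definitions and Results}

Let $G=(V,E)$ be a simple undirected network with $n\geq2$ vertices.
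Fix $\Delta\in(0,1/2]$ and write $\beta=1-\Delta$.  Each edge $e$ has an
infectious probability $p_e\in[\Delta,\beta]$.  In the {\em independent
cascade model}~\cite{KKT}, a seed set is infected first.  Each newly
infected vertex then gets one chance to infect each uninfected neighbor,
and succeeds with the probability of the edge between them.  A {\em
query} chooses a seed set and returns the final infected set of a fresh
contagion.  Queries may be adaptive.

Since an edge is tried at most once, the process can be described by
percolation.  Declare each edge $e$ {\em open} independently with
probability $p_e$, and call the components of the open subgraph {\em
clusters}.  A query returns the union of the clusters that meet the seed
set.  We write $X\conn Y$ if an open path joins $X$ to $Y$, and
$X\nconn Y$ otherwise.  The {\em separation} of the network is
$\min_{u\neq v}\Pr[u\nconn v]$.  All paths are simple.

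For $\rho\geq1$, let $Q(n,\rho)$ be the least number of queries with
which an algorithm, given $V$, $\Delta$ and $\rho$, returns $E$ with
probability at least $2/3$ on every network of path growth rate at most
$\rho$.

{\bf Previous Results.}  With failure probability $\delta$, trees can be
learned from $O(\frac{n}{\Delta^2}\log\frac n\delta)$ queries~\cite{AHK}.
Supeesun and Fakcharoenphol~\cite{SF} obtained the same bound when
$\rho\beta<1$ and the girth is at least
\[
2\left\lceil\frac{2\log(\Delta/2)+\log(1-\rho\beta)}{\log(\rho\beta)}\right\rceil .
\]
They also learned networks of maximum degree $D$ from
$O(n\Delta^{-2D}\log\frac n\delta)$ queries.  Hoffmann and
Caramanis~\cite{HC} later learned trees and bounded degree networks from
the infected sets of cascades with a random source.  For
$\rho\beta\geq1$ these results give only $Q(n,\rho)\leq e^{O(n)}$, and
they give no superpolynomial lower bound.

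On the percolation side, the closest results we know are those of
Nachmias and Peres~\cite{NP}.  They bound the largest cluster of every
$D$-regular graph near $p=1/(D-1)$, and show that random regular graphs
attain their bounds, with a critical window of width $n^{-1/3}$.  Our
networks have unbounded degrees and may have clusters of linear size
even when $\rho=1$, so bounds on cluster sizes are not available.

{\bf Our Results.}  We prove the following theorem, in which
$1/0=\infty$.

\begin{theorem}\label{thm:main}
Fix $\Delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] There are $c,C>0$ such that for all $n\geq2$ and all
$\rho\geq1$ with $\varepsilon=1-\rho\beta\geq0$,
\[
c\min\{1/\varepsilon,\,n^{1/4}\}-C\;\leq\;\ln Q(n,\rho)\;\leq\;
C\min\{1/\varepsilon,\,n^{1/4}\}+C\ln n .
\]
In particular, $Q(n,1/\beta)=\exp(\Theta(n^{1/4}))$.
\item[(b)] For every fixed $\rho>1/\beta$, we have
$Q(n,\rho)=\exp(\Theta(n/\log n))$.
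\end{enumerate}
The upper bounds use non-adaptive queries with one seed each.  For every
fixed $g$, the lower bounds hold, with constants depending on $g$, for
networks of girth at least $g$ in which all infectious probabilities are
known to equal $\beta$.
\end{theorem}

Thus, coming from below, the complexity saturates at distance $n^{-1/4}$
from the threshold.  For fixed $\varepsilon>0$, part (a) needs no girth
assumption, but its polynomial has large degree and does not improve
on~\cite{SF} for the networks treated there.  We do not determine the
complexity when $\rho\beta$ tends to $1$ from above.

We use three standard facts (see~\cite{Grimmett}).  {\em Harris'
inequality} says that two increasing events, or two decreasing events,
are positively correlated.  The {\em BK inequality} says that two
increasing events occur on disjoint sets of open edges with probability
at most the product of their probabilities.  {\em Russo's formula} says
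that the derivative in $p_e$ of the probability of an increasing event
is the probability that $e$ is pivotal for it.

\section{Separating Two Vertices}\label{sec:separate}

This section bounds the separation from below.  By monotonicity, we may
give all edges the same probability.  We first note that a bounded path
growth rate forces sparsity.

\begin{lemma}\label{lem:edges}
A network of path growth rate at most $\rho$ has at most $4\rho n$
edges.
\end{lemma}

\begin{proof}
Open each edge with probability $1/(2\rho)$.  The ends of an edge $e$
are joined by an open path other than $e$ with probability at most
$\sum_{d\geq2}2^{-d}=1/2$.  So $e$ is a bridge of the open subgraph with
probability at least $1/(4\rho)$.  A graph on $n$ vertices has fewer
than $n$ bridges.
\end{proof}

Fix vertices $u\neq v$, and open each edge with probability
$p\in(0,\beta]$.  The {\em backbone} $\BB$ is the set of edges that lie
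on open $u$--$v$ paths.  Let $Z(p)$ be the expected number of these
paths.  The next lemma is the source of the exponent $1/4$.  Its
exponents are those of the random graph with mean degree $1+x$, whose
$2$-core has order $x^2n$ edges and order $x^3n$ branch
vertices~\cite{Luczak}.

\begin{lemma}\label{lem:backbone}
In every graph with $m$ edges,
$\;\E|\BB|\leq m^{1/3}\bigl(19Z(p)/\Delta\bigr)^{2/3}$.
\end{lemma}

\begin{proof}
A {\em branch vertex} is a vertex other than $u,v$ with degree at least
$3$ in $\BB$.  Cutting $\BB$ at $u$, $v$ and the branch vertices splits
it into paths, which we call {\em chains}.  Let $J$, $K$ and $K'$ be the
numbers of open $u$--$v$ paths, chains and branch vertices.

{\em Step 1: $K\leq3J$ and $K'\leq2J$.}  Assume $J\geq1$, and add a new
vertex $o$ adjacent to $u$ and $v$.  This makes $\BB$ a $2$-connected
graph.  So it can be built from a cycle through $o$ by adding some
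number $r$ of ears, with every intermediate graph $2$-connected.  In a
$2$-connected graph any two edges lie on a common cycle.  Hence each ear
creates a new $u$--$v$ path, and $J\geq r+1$.  Each ear adds at most
three chains and two branch vertices, which proves the claim.

{\em Step 2: an inequality along each chain.}  For adjacent $x,y$, let
$h(y,x)$ be the probability that an open path avoiding $y$, possibly of
length zero, joins $x$ to $\{u,v\}$.  Let $S_{yx}$ be the event that
such a path exists and $xy$ is open.  For $e=xy$ let
$\pi(e)=\Pr[e\in\BB]$.  An open $u$--$v$ path through $e$ has disjoint
parts on the two sides of $e$, so the BK inequality gives
\begin{equation}\label{eq:bk}
\sqrt{\pi(e)}\leq\sqrt{h(y,x)h(x,y)}\leq\frac{h(y,x)+h(x,y)}2 .
\end{equation}
For $y\notin\{u,v\}$ with distinct neighbors $x,z$, let $s(y;x,z)$ be
the probability that $S_{yx'}$ occurs for some neighbor
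$x'\notin\{x,z\}$.  An open path from $y$ to $\{u,v\}$ that avoids $z$
starts either with $yx$ or with such an edge $yx'$.  Therefore
\begin{equation}\label{eq:step}
h(z,y)\leq p\,h(y,x)+s(y;x,z).
\end{equation}
Consider a chain $y_0y_1\cdots y_\ell$.  Put $h_i=h(y_i,y_{i-1})$ for
$1\leq i\leq\ell$, and $s_i=s(y_i;y_{i-1},y_{i+1})$ for $1\leq i<\ell$.
Then $h_1\leq1$, and (\ref{eq:step}) reads $h_{i+1}\leq ph_i+s_i$.
Summing gives $(1-p)\sum h_i\leq1+\sum s_i$.  The same holds for the
reversed chain, so by (\ref{eq:bk}),
\[
\Delta\sum_{e\text{ in the chain}}\sqrt{\pi(e)}\leq1+\sum_i s_i .
\]
Let $D_y$ be the set of neighbors of $y$ in $\BB$.  We sum over all
chains and take expectations to get
\begin{equation}\label{eq:chains}
\Delta\sum_e\pi(e)^{3/2}\leq\E K+
\sum_{y\neq u,v}\ \sum_{\{x,z\}}\Pr[D_y=\{x,z\}]\,s(y;x,z).
\end{equation}

{\em Step 3: the last term is at most $8\,\E K'$.}  Fix
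$y\notin\{u,v\}$ and a set $I$ of its neighbors.  Let $\mathcal{E}_I$ be
the event that some open $u$--$v$ path $P$ enters and leaves $y$ through
vertices of $I$.  Let $\mathcal{F}_I$ be the event that $S_{yx'}$ occurs
for some $x'\notin I$.  Suppose both occur.  Follow the open path from
$y$ through $x'$ toward $\{u,v\}$ until it first returns to $P$.
Rerouting $P$ along this detour shows that $yx'\in\BB$, so $y$ is a
branch vertex.  Both events are increasing, and Harris' inequality gives
\[
\Pr[y\text{ is a branch vertex}]\geq\Pr[\mathcal{E}_I]\Pr[\mathcal{F}_I]
\geq\sum_{\{x,z\}\subseteq I}\Pr[D_y=\{x,z\}]\Pr[\mathcal{F}_I].
\]
Now choose $I$ uniformly at random.  For distinct $x,z,x'$, we have
$x,z\in I$ and $x'\notin I$ with probability $1/8$.  Hence the average
of $\mathbf{1}[x,z\in I]\Pr[\mathcal{F}_I]$ is at least $s(y;x,z)/8$.
Summing over $y$ proves the claim.

By Steps 1 and 3, the right side of (\ref{eq:chains}) is at most
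$19Z(p)$.  The lemma follows from H\"older's inequality,
$\sum_e\pi(e)\leq m^{1/3}(\sum_e\pi(e)^{3/2})^{2/3}$.
\end{proof}

Let $f(p)=-\ln\Pr[u\nconn v]$.  The paths control $f$, and the backbone
controls its derivative.

\begin{lemma}\label{lem:derivative}
For $0<p\leq\beta$, we have $f(p)\leq Z(p)/\Delta$ and
$f'(p)\leq\E|\BB|/(p\Delta)$.
\end{lemma}

\begin{proof}
By Harris' inequality, $\Pr[u\nconn v]\geq\prod_P(1-p^{|P|})$, where $P$
ranges over the $u$--$v$ paths.  The first bound follows because
$-\ln(1-q)\leq q/\Delta$ for $0\leq q\leq\beta$.

Let $\mathcal{T}_e$ be the event that $e$ would be in the backbone if it
were open.  It is increasing and has probability $\pi(e)/p$.  If $e$ is
closed and pivotal for $u\conn v$, then both $\mathcal{T}_e$ and the
decreasing event $u\nconn v$ occur.  By Harris' inequality,
\[
(1-p)\Pr[e\text{ is pivotal}]\leq\frac{\pi(e)}p\Pr[u\nconn v].
\]
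Sum over $e$ and apply Russo's formula.
\end{proof}

\begin{theorem}\label{thm:separation}
Let a network have path growth rate at most $\rho$ and separation
$\gamma$.  If $\varepsilon=1-\rho\beta\geq0$, then
\[
\ln(1/\gamma)\leq\min\left\{\frac1{\Delta\varepsilon},\
\frac{70\,n^{1/4}}{\Delta^{5/3}}\right\}.
\]
For any fixed $\rho$ and $\Delta$, we have $\ln(1/\gamma)=O(n/\log n)$.
\end{theorem}

\begin{proof}
It suffices to bound $f(\beta)$ for each pair $u,v$.  Suppose
$\varepsilon\geq0$.  Then
$Z(\beta)\leq\sum_{d\geq1}(1-\varepsilon)^d\leq1/\varepsilon$, which
gives the first term of the minimum.  Likewise $Z(\beta(1-x))\leq1/x$
for $0<x<1$.  As $\rho\leq1/\beta\leq2$, there are at most $8n$ edges.
Put $x_0=n^{-1/4}/2$.  We use the first bound of
Lemma~\ref{lem:derivative} at $p=\beta(1-x_0)$, and integrate the second
from there to $\beta$.  With Lemma~\ref{lem:backbone}, this gives
\[
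f(\beta)\leq\frac1{\Delta x_0}
+\int_0^{x_0}\frac2\Delta(8n)^{1/3}\Bigl(\frac{19}{\Delta x}\Bigr)^{2/3}dx
=\frac1{\Delta x_0}+\frac{12\cdot19^{2/3}(nx_0)^{1/3}}{\Delta^{5/3}}
\leq\frac{70\,n^{1/4}}{\Delta^{5/3}}.
\]

For general $\rho$, let $m=4\rho n$, and let $\kappa$ be the size of a
minimum $u$--$v$ edge cut.  Closing this cut shows that
$f(\beta)\leq\kappa\ln(1/\Delta)$, so we may assume $\kappa\geq m^{3/4}$.
There are $\kappa$ edge-disjoint $u$--$v$ paths, and at least half of
them have length at most $2m/\kappa$.  Hence
$\kappa/2\leq(2m/\kappa)\rho^{2m/\kappa}$.  This gives
$\rho^{2m/\kappa}\geq\sqrt m/4$, and so $\kappa=O(n/\log n)$.
\end{proof}

\section{Learning Networks from Their Separation}\label{sec:learn}

To obtain the upper bounds, we need an algorithm that is polynomial in
$n$ and $1/\gamma$.  We first pass from separating two vertices to
separating one vertex from many.  In this section, the percolation may
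have any edge probabilities in $[0,1)$.  We write $U-t$ for
$U\setminus\{t\}$.

We use a theorem of van den Berg, H\"aggstr\"om, and
Kahn~\cite[Theorem~2.1]{BHK}.  Let $C_S$ be the set of edges on open
paths starting in $S$.  For disjoint $S,S'$, conditionally on
$S\nconn S'$, any two functions of $(C_S,C_{S'})$ that increase in $C_S$
and decrease in $C_{S'}$ are positively correlated.  The following
consequence is due to Kozma and Nitzan~\cite[Lemma~2]{KN}, and we
include their proof.

\begin{lemma}\label{lem:kn}
For $X\subseteq U\subseteq V$ and $y\notin U$,
\[
\sum_{t\in X}\Pr[y\conn t\mid t\nconn U-t]\leq
\Pr[y\conn X\mid X\nconn U\setminus X].
\]
\end{lemma}

\begin{proof}
Let $\mathcal{E}$ be the event that $t\nconn U-t$ for all $t\in X$.
Given $t\nconn U-t$, this event is decreasing in $C_{U-t}$.  So the term
for $t$ is at most $\Pr[y\conn t\mid\mathcal{E}]$.  These probabilities
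sum to $\Pr[y\conn X\mid\mathcal{E}]$.  Given $X\nconn U\setminus X$,
the event $\mathcal{E}$ is decreasing in $C_X$ and $y\conn X$ is
increasing in $C_X$, so they are negatively correlated.
\end{proof}

The next two lemmas concern a percolation on at most $n$ vertices with
separation at least $\gamma\in(0,1]$.  Let $\theta=(\gamma/n)^4$.

\begin{lemma}\label{lem:isolate}
In every vertex set $U$, at least half of the vertices $t$ satisfy
$\Pr[t\nconn U-t]\geq\theta$.
\end{lemma}

\begin{proof}
Let $\Psi(U)=\prod_{t\in U}\Pr[t\nconn U-t]^{1/2}$.  Partition $U$ into
nonempty sets $X$ and $Y=\{y_1,y_2,\ldots\}$, and let
$U_i=X\cup\{y_1,\ldots,y_{i-1}\}$.  Lemma~\ref{lem:kn} and the
inequality $\prod(1-q_t)\geq1-\sum q_t$ give
\[
\prod_{t\in X}\Pr[t\nconn y_i\mid t\nconn U_i-t]\geq
\Pr[X\nconn y_i\mid X\nconn U_i\setminus X].
\]
The product over $i$ telescopes to
\[
\prod_{t\in X}\frac{\Pr[t\nconn U-t]}{\Pr[t\nconn X-t]}\geq\Pr[X\nconn Y].
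\]
Together with the same bound for $Y$, this yields
$\Psi(U)\geq\Psi(X)\Psi(Y)\Pr[X\nconn Y]$.

We show by induction on $r=|U|$ that $\Psi(U)\geq\gamma^{r-1}/(r-1)!$.
The case $r=1$ is trivial.  Otherwise fix distinct $a,b\in U$.  If
$a\nconn b$, then $X\nconn Y$ for some partition with $a\in X$ and
$b\in Y$.  Grouping the partitions by $i=|X|$, we get
\[
\gamma\leq\Psi(U)\sum_{i=1}^{r-1}\binom{r-2}{i-1}
\frac{(i-1)!\,(r-i-1)!}{\gamma^{r-2}}=\Psi(U)\frac{(r-1)!}{\gamma^{r-2}},
\]
as required.  So $\prod_t\Pr[t\nconn U-t]\geq(\gamma/n)^{2r}=\theta^{r/2}$,
and at most $r/2$ of the factors are smaller than $\theta$.
\end{proof}

For a real vector $a$ indexed by vertices, let $a(X)=\sum_{x\in X}a_x$.
We show that these sums cannot nearly cancel on all clusters.

\begin{lemma}\label{lem:vector}
For every $a$, we have $\E\sum_X|a(X)|\geq\frac{\theta}{2n}\|a\|_1$,
where $X$ ranges over the clusters.
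\end{lemma}

\begin{proof}
Call the left side $\sigma$.  Number the vertices so that
$|a_1|\geq|a_2|\geq\cdots$, and let $\tau(r)=\sum_{i>r}|a_i|$.  Let
$U=\{1,\ldots,r\}$, and let $U'$ be the set of vertices given by
Lemma~\ref{lem:isolate}.  Write $X_t$ for the cluster of $t$.  The
vertices $t\in U$ with $t\nconn U-t$ lie in distinct clusters, so
\begin{align*}
\sigma/\theta&\geq\sum_{t\in U'}\E\bigl[\,|a(X_t)|\bigm|t\nconn U-t\bigr]\\
&\geq\sum_{t\in U'}|a_t|-\sum_{y\notin U}|a_y|
\sum_{t\in U'}\Pr[y\conn t\mid t\nconn U-t]
\;\geq\;\tau(\lfloor r/2\rfloor)-2\tau(r).
\end{align*}
The last step uses $|U'|\geq r/2$ and Lemma~\ref{lem:kn}.  Thus
replacing $r$ by $\lfloor r/2\rfloor$ at most doubles
$\tau(r)+\sigma/\theta$.  Start with $r$ equal to the number of
vertices, where $\tau(r)=0$.  We reach $r=0$ in at most $\log_2n+1$
steps, so $\tau(0)\leq2n\sigma/\theta$.
\end{proof}

Give each pair $xy$ a {\em rate} $w_{xy}\in[0,1/\Delta]$, and let
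$\Pr_w$ open it with probability $1-e^{-w_{xy}}$.  The unknown network
has rates $w^*$ that are $0$ on non-edges and lie in $[\Delta,1/\Delta]$
on edges.  We will minimize
\[
\Phi(w)=\E_w[\text{number of clusters}]+
\sum_{\{x,y\}}w_{xy}\Pr\nolimits_{w^*}[x\nconn y].
\]
The convexity of $\Phi$ is a special case of a result of Dughmi,
Roughgarden, and Yan~\cite[Lemma~4.2]{DRY} on matroid rank functions.
We need a quantitative form.

\begin{lemma}\label{lem:convex}
The function $\Phi$ is convex, with
$\partial\Phi/\partial w_{xy}=\Pr_w[x\conn y]-\Pr_{w^*}[x\conn y]$.  If
$w^*$ has separation at least $\gamma$, then for all $w$,
\[
\Phi(w)-\Phi(w^*)\geq\Delta\Bigl(\frac{\gamma}{2n}\Bigr)^{24}\|w-w^*\|_1^2 .
\]
\end{lemma}

\begin{proof}
The derivative of an expectation in $w_e$ is the expected change caused
by opening $e$.  This gives the stated gradient.  It also shows that
$\partial^2\Phi/\partial w_e\partial w_{e'}$ is the probability that $e$
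and $e'$ join the same two distinct clusters.  So the second derivative
in a direction $M$ is $\E\sum_{\{X,Y\}}M(X,Y)^2\geq0$.  Here the sum is
over pairs of distinct clusters, and
$M(X,Y)=\sum_{x\in X,y\in Y}M_{xy}$.

Let $M=w-w^*$ and $0\leq s\leq s_0=\Delta/n^2$.  The rates $w^*+sM$ are
at most $w^*+sw$, so their separation is at least
$\gamma e^{-s\|w\|_1}\geq\gamma/2$.  We work with these rates and set
$\theta=(\gamma/2n)^4$.

Given that a set $Y$ is a cluster, the rest is a percolation on
$V\setminus Y$, again with separation at least $\gamma/2$.  Applying
Lemma~\ref{lem:vector} there to $a_x=M(x,Y)$, we get
\[
\E\sum_Y\sum_{X\neq Y}|M(X,Y)|\geq
\frac\theta{2n}\sum_x\E\sum_{Y\not\ni x}|M(x,Y)|.
\]
Next fix $x$.  Let $a_y=M_{xy}$ for $y\neq x$, and choose $a_x$ so that
$a(V)=0$.  Then the cluster of $x$ contributes at most half of
$\sum_Y|a(Y)|$.  By Lemma~\ref{lem:vector},
\[
\E\sum_{Y\not\ni x}|M(x,Y)|\geq\frac\theta{4n}\sum_{y\neq x}|M_{xy}|.
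\]
Hence $\E\sum_{\{X,Y\}}|M(X,Y)|\geq\theta^2\|M\|_1/(8n^2)$.  There are
at most $n^2$ pairs of clusters.  By the Cauchy--Schwarz inequality,
$\varphi(s)=\Phi(w^*+sM)$ satisfies
$\varphi''(s)\geq\theta^4\|M\|_1^2/(64n^6)$ on $[0,s_0]$.  Since
$\varphi'(0)=0$,
\[
\varphi(1)-\varphi(0)=\int_0^1(1-s)\varphi''(s)\,ds\geq
\frac{\Delta\theta^4\|M\|_1^2}{128n^8}\geq
\Delta\Bigl(\frac{\gamma}{2n}\Bigr)^{24}\|M\|_1^2.\qedhere
\]
\end{proof}

Algorithm~\ref{alg} compares real contagions with contagions simulated
on its current guess, and corrects the guess where they disagree.

\begin{algorithm}[h!]
\caption{Learning a network with separation at least $\gamma$}\label{alg}
\begin{algorithmic}
\STATE $T\leftarrow\lceil\Delta^{-8}(2n/\gamma)^{54}\rceil$,\quad
  $\eta\leftarrow1/(\Delta\sqrt T)$,\quad $w^{1}\leftarrow0$
\FOR{$i=1$ to $T$}
  \STATE for each $x\in V$, query $\{x\}$ and call the answer $A_x$
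  \STATE sample a configuration $\omega$ from $\Pr_{w^i}$
  \FORALL{pairs $x<y$}
    \STATE $w^{i+1}_{xy}\leftarrow w^i_{xy}+
      \eta\,(\mathbf{1}[y\in A_x]-\mathbf{1}[x\conn y\text{ in }\omega])$,
      truncated to $[0,1/\Delta]$
  \ENDFOR
\ENDFOR
\STATE $\bar w\leftarrow(w^1+\cdots+w^T)/T$
\RETURN the pairs $xy$ with $\bar w_{xy}\geq\Delta/2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
If the separation is at least $\gamma$, then Algorithm~\ref{alg} returns
$E$ with probability at least $2/3$ after $nT$ queries.  Consequently,
the upper bounds in Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
The algorithm is projected stochastic gradient descent on $\Phi$.  For a
convex function on a convex domain of diameter at most $d_1$, with
unbiased gradient estimates of norm at most $d_2$ and step size
$d_1/(d_2\sqrt T)$, the average iterate has expected excess value at
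most $d_1d_2/\sqrt T$ (see~\cite[Chapter~14]{SB}).  Here we can take
$d_1=n/(\sqrt2\Delta)$ and $d_2=n/\sqrt2$.  A wrong output implies
$\|\bar w-w^*\|_1\geq\Delta/2$.  By Lemma~\ref{lem:convex} and Markov's
inequality, this has probability at most
\[
\frac{n^2}{2\Delta\sqrt T}\cdot\frac4{\Delta^3}
\Bigl(\frac{2n}\gamma\Bigr)^{24}\leq\frac1{4n}.
\]
Theorem~\ref{thm:separation} supplies the value of $\gamma$.
\end{proof}

\section{Networks That Are Hard to Learn}\label{sec:hard}

In this section all infectious probabilities equal $\beta$.  We hide an
edge between two vertices that almost always infect each other without
it.

\begin{lemma}\label{lem:hide}
Let $u,v$ be non-adjacent in a network $G$ with at most $n$ vertices.
If $G+uv$ has path growth rate at most $\rho$, then
$Q(n,\rho)\geq1/(3\Pr_G[u\nconn v])$.
\end{lemma}

\begin{proof}
Add isolated vertices to reach $n$.  Run the algorithm on $G$ and on
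$G+uv$ with the same random choices and the same states for the edges of
$G$.  A query has the same answer in both runs unless $u\nconn v$ in
$G$.  The two outputs must differ with probability at least $1/3$.
\end{proof}

Both constructions start from a loopless multigraph $H$ in which $u$ and
$v$ are joined by exactly one edge, the {\em special} edge.  All other
edges are {\em ordinary}.  Fix an integer $t\geq2$ and let
$\Lambda=\rho^t$.  The {\em size} of a path in $H$ is its number of
ordinary edges, and a path or walk of size $j$ has {\em weight}
$\Lambda^{-j}$.  We obtain $G$ from $H$ by deleting the special edge and
replacing each ordinary edge with a path of length $t$.  An ordinary
edge is {\em passable} if its path is open, which has probability
$\beta^t$.

\begin{lemma}\label{lem:subdivide}
Suppose $\Lambda\geq5$, and for each $j\geq1$ the paths of size $j$
between any two vertices of $H$ have total weight at most $1/5$.  Then
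$G+uv$ has girth at least $2t$ and path growth rate at most $\rho$.
\end{lemma}

\begin{proof}
Every cycle of $H$ has at least two ordinary edges, which gives the
girth.  So two vertices $x,y$ of $G+uv$ are joined by at most one path
of each length $d<t$.  Let $d\geq t$.  At most one $x$--$y$ path avoids
the vertices of $H$.  Any other path runs from $x$ to a vertex of $H$ in
one of at most two ways, follows a path of $H$, and reaches $y$ in one
of at most two ways.  If the path of $H$ has size $j$, it accounts for
$jt$ or $jt+1$ edges.  Thus $d$ and the two choices determine $j$, and
$j\leq d/t$.  There are at most $\max\{1,\Lambda^j/5\}\leq\rho^d/5$ such
paths of $H$.  The total is at most $1+4\rho^d/5\leq\rho^d$.
\end{proof}

{\bf The critical construction.}  Let $\varepsilon=1-\rho\beta\geq0$.
Fix $t$ with $\beta^{-t}\geq2000$.  Let $k$ be an integer with
$t\varepsilon\leq1/k$ that is sufficiently large in terms of $t$ and
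$\Delta$.  Put
\[
N=k^4,\qquad\lambda=\beta^{-t}(1-2/k).
\]
Since $\Lambda\geq\beta^{-t}(1-1/k)$, we have $\Lambda\geq1000$ and
$\lambda/\Lambda\leq1-1/k$.  Let $R$ be the random graph on $N$ vertices
in which each edge is present independently with probability
$\lambda/N$.  Fix disjoint sets $A,B$ of $k^2$ vertices each.  To form
$H$, add a vertex $u$ adjacent to all of $A$, a vertex $v$ adjacent to
all of $B$, and the special edge.

\begin{lemma}\label{lem:random}
With probability at least $3/4$, the graph $H$ satisfies the hypothesis
of Lemma~\ref{lem:subdivide}.
\end{lemma}

\begin{proof}
Call a path {\em short} if its length is between $1$ and $k^2$.  The
paths of $R$ longer than $k^2$ have expected total weight at most
$N\sum_{\ell>k^2}(1-1/k)^\ell\leq Nke^{-k}$.  So their total weight is
at most $1/50$ with probability $1-o(1)$ as $k\to\infty$.  We prove two
claims about short paths.

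{\em Claim 1: With probability $1-o(1)$, for every vertex $x$ and every
set $U$ that is either $A\cup B$ or a single vertex other than $x$, the
short $x$--$U$ paths of $R$ have total weight at most $2/50$.}

Fix $x$ and $U$.  Let $F$ be a union of at most eight short paths on the
vertices of $R$, so that $F$ has maximum degree at most $16$.  The walks
of positive length in $F$ from any vertex have total weight at most
$\sum_{\ell\geq1}(16/\Lambda)^\ell\leq1/50$.  Let $\phi(z)$ be the
weight of all walks in $F$ from $z$, including the trivial one.  Then
$\phi\leq2$, and
\[
\sum_z\phi(z)\leq N+8(k^2+1)\leq N\Bigl(1+\frac1{2k}\Bigr).
\]
Condition on $F\subseteq R$, and consider the $x$--$U$ paths not
contained in $F$.  Such a path consists of $i\geq1$ edges outside $F$
and $i+1$ possibly trivial walks in $F$.  So the expected total weight
of these paths is at most
\begin{equation}\label{eq:fresh}
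\sum_{i\geq1}\phi(x)\Bigl(\frac{1-1/k}N\Bigr)^i
\Bigl(\sum_z\phi(z)\Bigr)^{i-1}\sum_{y\in U}\phi(y)
\leq\frac{8k|U|}N\leq\frac{16}k .
\end{equation}
Consider sequences of nine short $x$--$U$ paths of $R$, none contained
in the union of its predecessors.  Let $Y$ be the sum, over these
sequences, of the product of the nine weights.  Using (\ref{eq:fresh})
nine times gives $\E Y\leq(16/k)^9$.  If the claim fails for $x$ and
$U$, then at each of the nine steps the available paths have weight at
least $1/50$, so $Y\geq50^{-9}$.  This has probability $O(k^{-9})$, and
there are $N^2=k^8$ choices of $x$ and $U$.

{\em Claim 2: With probability at least $9/10$, for every
$\ell\leq k^2$ the total weight $W_\ell$ of the $A$--$B$ paths of length
$\ell$ in $R$ is at most $16$.}

Since $|A||B|=N$, we have $\E W_\ell\leq(1-1/k)^\ell$.  To bound the
variance, condition on the presence of one such path $P$, and consider
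the paths $P'\neq P$ counted in $W_\ell$ that share an edge with $P$.
Deleting the $i\geq1$ edges of $P'$ outside $P$ leaves $i+1$ pieces.
Each deleted edge contributes a factor of at most $1/N$ to the expected
weight.  A piece that is a single vertex has $k^2$ choices if it is the
first or last piece, and at most $N$ choices otherwise.  If all pieces
were single vertices, these factors would multiply to $1$.  A piece with
$s\geq1$ edges has at most $2\ell$ choices, each of weight
$\Lambda^{-s}$, and $\sum_{s\geq1}2\ell\Lambda^{-s}\leq\ell$.  The
pattern of pieces is determined by the lengths of the two end pieces and
by the positions and lengths of the nontrivial inner pieces.  At least
one piece is nontrivial.  Hence the expected weight of all $P'$ is at
most
\[
\Bigl(1+\frac\ell{k^2}\Bigr)^2\Bigl(1+\frac\ell N\Bigr)^\ell-1
\leq e^{3\ell/k^2}-1\leq\frac{20\ell}{k^2}.
\]
Edge-disjoint paths are independent, so
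\[
\sum_{\ell\leq k^2}\operatorname{Var}W_\ell\leq
\sum_{\ell\geq1}\Bigl(1-\frac1k\Bigr)^\ell
\Bigl(\Lambda^{-\ell}+\frac{20\ell}{k^2}\Bigr)\leq21 .
\]
By Chebyshev's inequality, the claim fails with probability at most
$21/15^2<1/10$.

Now assume the bound on long paths and the conclusions of both claims.
For a vertex $x$ of $R$, the paths of $H$ that start at $x$ and stop on
first reaching $\{u,v\}$ have total weight at most $\sigma=2/\Lambda$.
The $u$--$v$ paths of size $j$ have weight $1$ if $j=0$, and at most
$16/\Lambda^2\leq1/5$ if $j\geq1$.  Split any other path at $u$ and $v$.
For a given size, the weight between a vertex of $R$ and $u$ or $v$ is
at most $2\sigma$, and the weight between two vertices of $R$ is at most
$3/50+2\sigma^2$.  Both are below $1/5$.
\end{proof}

The next lemma uses Janson's inequality~\cite[Theorem~2.14]{JLR}.  Take
a family of edge sets in a graph with independent edges.  Let $\mu$ be
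the expected number of sets that are present.  Let $\nu$ be the expected
number of ordered pairs of present sets that share an edge, including
equal pairs.  Then no set is present with probability at most
$\exp(-\mu^2/(2\nu))$.

\begin{lemma}\label{lem:janson}
The expectation over $R$ of $\Pr_G[u\nconn v]$ is at most
$e^{-\Omega(k)}$, with a constant depending only on $t$ and $\Delta$.
\end{lemma}

\begin{proof}
Let $a=\lfloor\beta^tk^2/2\rfloor$.  By the Chernoff bound, except with
probability $e^{-\Omega(k^2)}$, there are sets $A'\subseteq A$ and
$B'\subseteq B$ of size $a$ whose edges to $u$ and $v$ are passable.
Fix these sets.  Independently, the passable edges of $R$ form a random
graph with edge probability $q=(1-2/k)/N$.  Consider the $A'$--$B'$
paths of length at most $k$ whose inner vertices lie outside $A\cup B$.
For this family,
\[
\mu\geq\sum_{\ell=1}^ka^2(N-3k^2)^{\ell-1}q^\ell=\Omega(k).
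\]

Condition on one such path $P$ being passable.  A path of the family
that shares an edge with $P$ alternates between subpaths of $P$, each
determined by its two ends, and {\em gaps} made of other edges.  The
expected number of passable gaps with two given ends is at most
$\sum_{\ell\leq k}N^{\ell-1}q^\ell\leq k/N$.  The first shared subpath
either begins at the first vertex of $P$ or is preceded by a gap from
$A'$.  This contributes a factor of at most $1+(k+1)ak/N\leq3$, and the
same holds at the other end.  Each inner gap, together with the choice
of its ends, contributes at most $(k+1)^2k/N\leq1/2$.  So
$\nu\leq3\cdot3\cdot2\cdot\mu$.  By Janson's inequality, some path of
the family is passable except with probability $e^{-\mu/36}$.
\end{proof}

{\bf The supercritical construction.}  Let $\rho\beta>1$ be fixed.  Fix
$t\geq2$ with $(\rho\beta)^t\geq640$, and let
$s=\lceil3\beta^{-t}\rceil$, so that $\Lambda\geq160s$.  For large $n$,
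put $L=\lceil\log_2n\rceil$ and $W=\lfloor n/(3stL)\rfloor$.  Take the
square grid with columns $0,\ldots,L$ and $W$ rows.  Contract column $0$
to $u$ and column $L$ to $v$, and discard the loops.  To form $H$,
replace each edge with a bundle of $s$ parallel ordinary edges and add
the special edge.  Then $G$ has at most $3stLW\leq n$ vertices.

\begin{lemma}\label{lem:grid}
This multigraph $H$ satisfies the hypothesis of
Lemma~\ref{lem:subdivide}, and $\Pr_G[u\nconn v]\leq2L(3/20)^W$.
\end{lemma}

\begin{proof}
The vertices $u,v$ split an $x$--$y$ path of size $j\geq1$ into a first
part, a part between $u$ and $v$, and a last part, some of which may be
empty.  Their sizes can be chosen in at most $(j+1)^2$ ways.  Trace the
first part from $x$, the last from $y$, and the middle from $u$.  Every
ordinary step has at most $4s$ choices, except the step out of $u$,
which has $Ws$.  That step occurs only if $j\geq L$, and then
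$W\leq2^j$.  So there are at most
$(j+1)^22^j(4s)^j\leq(32s)^j\leq\Lambda^j/5$ paths.

The second statement is the usual Peierls argument.  A bundle has no
passable edge with probability at most $e^{-3}<1/20$.  If $u\nconn v$,
then a path in the dual grid runs from top to bottom and crosses only
such bundles.  It has $i\geq W$ steps, and there are at most $L3^i$
candidates with $i$ steps.  Summing $L(3/20)^i$ over $i\geq W$ gives the
bound.
\end{proof}

\begin{theorem}\label{thm:lower}
The lower bounds in Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
In both constructions take $t\geq g/2$, so that $G$ and $G+uv$ have
girth at least $g$.  Part (b) follows from Lemmas~\ref{lem:hide},
\ref{lem:subdivide} and~\ref{lem:grid}, since $W=\Theta(n/\log n)$.

For part (a), the graph $R$ has at most $\lambda N$ edges with
probability at least $1/2$, by Markov's inequality.  Also,
$\Pr_G[u\nconn v]$ is at most ten times its expectation with probability
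at least $9/10$.  So some $R$ has both properties and the property in
Lemma~\ref{lem:random}.  The resulting network $G$ has at most $C_0k^4$
vertices, where $C_0$ depends only on $t$ and $\Delta$.  Choose
\[
k=\left\lfloor\min\left\{\frac1{t\varepsilon},\
\Bigl(\frac n{C_0}\Bigr)^{1/4}\right\}\right\rfloor .
\]
If $k$ is large enough for the construction, then
Lemmas~\ref{lem:hide}, \ref{lem:subdivide} and~\ref{lem:janson} give
$Q(n,\rho)\geq e^{\Omega(k)}$.  Otherwise
$\min\{1/\varepsilon,n^{1/4}\}$ is bounded by a constant, and the claim
follows from $Q(n,\rho)\geq1$.
\end{proof}

The construction also shows that the exponents in
Lemma~\ref{lem:backbone} cannot be improved.  A bound
$\E|\BB|=O(m^aZ^{1-a})$ with $0<a<1/3$ would give
$\ln(1/\gamma)=O(n^{a/(1+a)})=o(n^{1/4})$ in the proof of
Theorem~\ref{thm:separation}, which the critical networks above
contradict.

\end{document}
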